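# THE RANGE OF COORDINATEWISE M-ESTIMATORS UNDER CHANGES OF BASIS IN MULTIVARIATE LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

A hypothesis $C\beta U=K$ with $c$ rows and $u$ columns keeps its meaning when $U$ and $K$ are multiplied by a nonsingular matrix $G$, but the coordinatewise M-estimator of $C\beta U$ changes its value. The set of these values is studied for bounded designs, consistent scale estimators and continuous scores of Huber's type. Let $u$ be fixed, and let the errors be symmetric, with finite variances and a positive, suitably decaying density. Then, with probability tending to one, the set is the whole parameter space if and only if $u\ge c+2$. In that case every such hypothesis, true or false, can be written so that the M-test statistics vanish. For orthogonal $G$, the threshold for positive volume is $u\ge 2c+1$. Finally, let the errors be standard normal, with $u\to\infty$ and $u/n\to0$. Then the values attained with condition number at most $\kappa$ lie between two balls with radii of order $\kappa u/\sqrt n$, for all $\kappa\ge1$. When $c=1$ they asymptotically fill a ball.

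AMS Subject classifications: 62H12, 62H15, 62F35.

Key words and phrases: Coordinatewise M-estimators, lack of invariance, Borsuk–Ulam theorem, increasing dimension.

## 1. INTRODUCTION

In the model

$$Y=X\beta+\varepsilon, \tag{1.1}$$

let $Y$ ($n\times p$) contain the responses, let $X$ ($n\times r$) be a known design, and let the rows of $\varepsilon$ be independent and identically distributed. We are interested in the hypothesis

$$C\beta U=K, \tag{1.2}$$

where $C$ ($c\times r$) has rank $c$ and $U$ ($p\times u$) has rank $u$.

Singer and Sen (1983) proposed to test (1.2) by forming $Z=YU$ and applying a univariate M-method to each column of $Z$. The hypothesis, however, does not single out $U$: for any nonsingular $G$ it can also be written $C\beta UG=KG$. With repeated measurements, for instance, one may use successive differences, differences from the first occasion, or polynomial contrasts. Least squares gives the same answer for all of these, and so does the affine equivariant method of Maronna (1976). The coordinatewise method does not. We ask which answers it can give for one set of data.

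The lack of equivariance itself is well known. Bickel (1964) showed that coordinatewise medians and Hodges–Lehmann estimators can be very inefficient for strongly correlated coordinates. Grübel (1996) averaged the coordinatewise median over orthonormal bases, using the process of directional medians; we use the analogous process. Chakraborty and Chaudhuri (1996) and Chakraborty (1999) obtained equivariance by letting the data select a basis.

The work closest to our question concerns medians and orthonormal bases. Feld and Grofman (1988) bounded the range of the coordinatewise median in terms of the smallest ball meeting all median hyperplanes, and our outer bounds are of the same kind. Baringhaus and Grübel (2022) displayed this range for planar data and selected a point from it. Gershkov, Moldovanu and Shi (2019) studied good rotations in a voting problem. We know of no earlier result showing that every point of a prescribed region is attained. Our first theorem resembles in form, though not in proof, McKelvey's (1976) theorem on agenda control.

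Section 2 contains the definitions and assumptions.

In section 3 we take $u$ fixed and show that, with probability tending to one, the estimator takes every value exactly when $u\ge c+2$. This includes the test of parallel profiles for two groups observed on four or more occasions. We also find the order of the condition number needed to reach a given value.

In section 4 we allow only orthonormal bases, and find the threshold $u\ge2c+1$ for the range to have positive volume.

In section 5 we let $u$ increase, with normal errors. Orthonormal bases then suffice to reach every point within a distance of order $u/\sqrt n$ from the true value. This is $\sqrt u$ times the error of least squares.

All these results concern bases chosen after seeing the data. They do not affect the validity of a test whose basis is fixed in advance.

Our conventions are as follows:

i) $|\cdot|$ is the Euclidean norm and $\mathbb S$ is the unit sphere of $\mathbb R^u$;

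ii) for a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the operator norm, the Frobenius norm and the largest absolute entry, $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values (completed by zeros), and $\kappa(G)=\|G\|\,\|G^{-1}\|$;

iii) $A$ is a constant that may change from line to line, and "w.h.p." means "with probability tending to one".

## 2. DEFINITIONS AND ASSUMPTIONS

Write $Z=X\alpha+\zeta$, where $\alpha=\beta U$ and $\zeta=\varepsilon U$, and put $\eta=C\alpha$. Let $x_k,z_k,\zeta_k$ be the transposed rows of $X,Z,\zeta$. For $g\ne0$, the M-estimator $b_n(g)$ based on the response $Zg$ solves

$$\sum_{k=1}^n x_k\,\psi\{(g^Tz_k-x_k^Tb)/s_n(g)\}=0, \tag{2.1}$$

where $s_n(g)$ is a scale estimator. The coordinatewise estimator of $\eta$ in the basis $G=[g_1,\dots,g_u]$ is

$$\hat\eta(G)=C\,[b_n(g_1),\dots,b_n(g_u)]\,G^{-1}.$$

Let $\mathcal R_n$ be the set of all its values, and let $\mathcal R_n(\kappa)$ be the set of those with $\kappa(G)\le\kappa$. Thus $\mathcal R_n(1)$ corresponds to orthonormal bases. Put $\mathcal B(\rho)=\{\Theta:\|\Theta-\eta\|\le\rho\}$.

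The first family of tests of Singer and Sen uses the characteristic roots of $H_nE_n^{-1}$, where

$$H_n(G)=G^T\{\hat\eta(G)-K\}^T\{C(X^TX)^{-1}C^T\}^{-1}\{\hat\eta(G)-K\}G .$$

We take $E_n(G)$ to have entries $\hat\phi_{ij}/(\hat w_i\hat w_j)$. If $\hat e_{kj}$ denotes the argument of $\psi$ in (2.1) at $g_j$ and $b_n(g_j)$, these are given by

$$\hat\phi_{ij}=n^{-1}\sum_k\psi(\hat e_{ki})\psi(\hat e_{kj}),\qquad \hat w_j=\{ns_n(g_j)\}^{-1}\sum_k\psi'(\hat e_{kj}).$$

If $\hat\eta(G)=K$, then $H_n(G)=0$. The restricted and unrestricted fits then coincide, so the aligned scores used in their second family of tests vanish too.

We shall use the following assumptions.

**A1.** $u\ge2$ is fixed. The $\zeta_k$ have finite variances and a density $f$ with $f(-z)=f(z)$ and $0<f(z)\le A(1+|z|)^{-u-1}$.

**A2.** $u=u_n\to\infty$, $u/n\to0$, and the $\zeta_k$ are $N_u(0,I)$.

**B.** $r$ and $C$ are fixed, the $x_k$ are bounded, and $n^{-1}X^TX\to V$, a positive definite matrix.

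**C1.** $\psi$ is odd, bounded and nonconstant. It is the integral of an even nonnegative function $\psi'$ of bounded variation.

**D.** $s_n$ is continuous, $s_n(\lambda g)=|\lambda|s_n(g)$, and $\sup_{\mathbb S}|s_n-s|\to0$ in probability. Under A1, $s$ is a positive nonrandom Lipschitz function on $\mathbb S$, and $s_n$ has a Lipschitz constant $L_n=o_p(n^{1/2})$. Under A2, $s=1$.

Huber's function satisfies C1. The true standard deviation of $g^T\zeta_k$ satisfies D, as does its estimate from the least squares residuals.

We shall twice use a consequence of Brouwer's theorem, obtained by applying it to $w-\Psi(w)$:

**(F)** If $\Psi$ is continuous on the cube $\|w\|_\infty\le\delta$ and $\|\Psi(w)-w\|_\infty\le\delta$ there, then $\Psi$ has a zero.

## 3. THE RANGE OVER ALL BASES

Define $W_n(g)=n^{1/2}C\{b_n(g)-\alpha g\}$. Then $W_n(\lambda g)=\lambda W_n(g)$ for all $\lambda\ne0$, and

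$$n^{1/2}\{\hat\eta(G)-\eta\}G=[W_n(g_1),\dots,W_n(g_u)]. \tag{3.1}$$

Hence $\Theta\in\mathcal R_n$ exactly when the linear map $\Delta=n^{1/2}(\Theta-\eta)$ agrees with $W_n$ on some basis. The Borsuk–Ulam theorem will supply points of agreement. The difficulty is to show, for all $\Delta$ at once, that they span $\mathbb R^u$.

We need two preliminary results, proved in appendices A and B.

**LEMMA 3.1.** Suppose that A1, B, C1 and D hold.

i) W.h.p., (2.1) has a unique solution for every $g\ne0$. On $\mathbb S$, $W_n$ has a Lipschitz constant $O_p(1+L_n)$.

ii) $W_n$ converges weakly, in the space of odd continuous maps $\mathbb S\to\mathbb R^c$, to a centred Gaussian field $W$. The paths of $W$ are Hölder continuous of every order less than one.

iii) $W$ has full support in this space. For pairwise noncollinear $g_i$, the vector $(W(g_1),\dots,W(g_m))$ has a nonsingular covariance matrix.

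iv) For each $\delta>0$, $\|E_n(G)\|+\|E_n(G)^{-1}\|=O_p(1)$, uniformly over $G$ with unit columns satisfying $|g_i\pm g_j|\ge\delta$ for $i\ne j$.

Given subspaces $D_1,\dots,D_N$ and a continuous map $F:\mathbb S\to\mathbb R^c$, put

$$\tau(F)=\min_{g_i\in D_i\cap\mathbb S}\ \max_{i_1<\dots<i_u}\ \sigma_u\begin{bmatrix}g_{i_1}&\cdots&g_{i_u}\\F(g_{i_1})&\cdots&F(g_{i_u})\end{bmatrix}.$$

The functional $\tau$ is continuous in the supremum norm.

**LEMMA 3.2.** If, in addition, $u\ge c+2$, there are nonrandom subspaces $D_1,\dots,D_N$ of dimension $c+1$ such that $\tau(W)>0$ almost surely.

**THEOREM 3.1.** Suppose that A1, B, C1 and D hold and that $u\ge c+2$. For each $\xi>0$ there is an $A$ such that, for large $n$, the following hold with probability at least $1-\xi$.

i) Every $c\times u$ matrix $\Theta$ equals $\hat\eta(G)$ for some $G$ with unit columns such that
$$\kappa(G)\le A(1+n^{1/2}\|\Theta-\eta\|),\qquad \|E_n(G)\|+\|E_n(G)^{-1}\|\le A .$$

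ii) Every $G$ satisfies $n^{1/2}\|\hat\eta(G)-\eta\|\le A\kappa(G)$.

In particular, $\mathcal R_n=\mathbb R^{c\times u}$ w.h.p.

*Proof:* By the two lemmas we can choose $\tau_0>0$ and a compact set of odd continuous maps such that, with probability at least $1-\xi/2$ for large $n$, $W_n$ belongs to this set and $\tau(W_n)>\tau_0$. We work on this event.

Given $\Theta$, put $\Delta=n^{1/2}(\Theta-\eta)$. The map $g\mapsto W_n(g)-\Delta g$ is odd and continuous from the $c$-dimensional sphere $D_i\cap\mathbb S$ to $\mathbb R^c$. By the Borsuk–Ulam theorem it has a zero $g_i$. By the definition of $\tau$, some $u$ of these zeros form a matrix $G$ such that

$$\tau_0|y|\le|(Gy,\Delta Gy)|\le(1+\|\Delta\|)\,|Gy|\quad\text{for all }y. \tag{3.2}$$

Therefore $G$ is nonsingular and $\kappa(G)\le u^{1/2}(1+\|\Delta\|)/\tau_0$. By (3.1), $\hat\eta(G)=\Theta$.

Taking $y$ with two entries $\pm1$ and the rest zero in (3.2), we get, for distinct columns of $G$,

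$$|g_i\pm g_j|+|W_n(g_i)-W_n(\mp g_j)|\ge\tau_0 .$$

By equicontinuity, $|g_i\pm g_j|\ge\delta$ for some $\delta>0$ that does not depend on $\Theta$ or $n$. Lemma 3.1(iv) completes the proof of (i).

Finally, by (3.1), $n^{1/2}\|\hat\eta(G)-\eta\|\le\sup_{\mathbb S}|W_n|\,\|G\|_F\|G^{-1}\|$, which gives (ii). ∎

Taking $\Theta=K$ gives a form of (1.2) for which the Lawley–Hotelling, Wilks and Roy statistics are all zero, while the error matrix is well conditioned. For a fixed false hypothesis, the smallest sufficient condition number has exact order $n^{1/2}$. Under the null hypothesis and under local alternatives it is bounded in probability.

The next result shows that $c+2$ is the exact threshold.

**THEOREM 3.2.** Suppose that A1, B, C1 and D hold. Then

$$\sup_G\ \sigma_{u-1}\{\hat\eta(G)-\eta\}=O_p\{(1+L_n)n^{-1/2}\}=o_p(1).$$

Consequently, if $u\le c+1$ and $K-\eta$ is a fixed matrix of rank at least $u-1$, then $K\notin\mathcal R_n$ w.h.p.

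*Proof:* Rescaling the columns of $G$ does not change $\hat\eta(G)$, so we take them of unit length. Let $\Delta=n^{1/2}\{\hat\eta(G)-\eta\}$, and let $\ell_n$ be the Lipschitz constant of $W_n$ on $\mathbb S$. By (3.1),

$$|\Delta(g_1\mp g_2)|=|W_n(g_1)-W_n(\pm g_2)|\le\ell_n|g_1\mp g_2| .$$

The vectors $g_1-g_2$ and $g_1+g_2$ are orthogonal and nonzero. Hence $\Delta$ has norm at most $2^{1/2}\ell_n$ on the plane they span, and the minimax characterization of singular values gives $\sigma_{u-1}(\Delta)\le2^{1/2}\ell_n$. ∎

When $3\le u\le c+1$, we may apply Theorem 3.1 to any $u-2$ rows of $C$. Those rows of the estimate can thus be prescribed at will, so the index $u-1$ in Theorem 3.2 cannot be lowered.

## 4. THE RANGE OVER ORTHONORMAL BASES

An obvious precaution is to admit only orthonormal bases. For fixed $u$, (3.1) and Lemma 3.1 then confine the estimate to a distance $O_p(n^{-1/2})$ from $\eta$. On that scale there is a second threshold.

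**THEOREM 4.1.** Suppose that A1, B, C1 and D hold.

i) If $u\le2c$, then w.h.p. $\mathcal R_n(1)$ has Lebesgue measure zero.

ii) If $u\ge2c+1$, then $\liminf_nP\{\mathcal B(\rho n^{-1/2})\subset\mathcal R_n(1)\}>0$ for every $\rho>0$.

*Proof:* The set $\mathcal R_n(1)$ is a Lipschitz image of the orthogonal group, which has dimension $u(u-1)/2$. If $u\le2c$, this is less than $cu$, and (i) follows.

For (ii), let $e_1,\dots,e_u$ be the standard basis, with indices taken modulo $u$. Choose an odd continuous $F$ whose $a$-th component equals $e_{j+a}^Tg$ for $g$ near $e_j$, for all $a\le c$ and $j\le u$. For $w\in\mathbb R^{c\times u}$, put

$$S(w)=\sum_{a,j}w_{aj}(e_{j+a}e_j^T-e_je_{j+a}^T),\qquad g_j(w)=\exp\{S(w)\}e_j .$$

The $g_j(w)$ are orthonormal. Since $2c<u$, we have $e_{j+a}^TS(w)e_j=w_{aj}$, and so $F_a\{g_j(w)\}=w_{aj}+O(\|w\|_\infty^2)$. Fix $\delta>0$ so small that the remainder is at most $\delta/2$ on the cube $\|w\|_\infty\le\delta$, and put $\lambda=2(1+\rho)/\delta$.

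By Lemma 3.1(ii) and (iii), the probability of $\sup_{\mathbb S}|W_n-\lambda F|<1$ has a positive lower limit. On this event, for every $\|\Delta\|\le\rho$, the matrix $\Psi(w)$ with columns $\lambda^{-1}[W_n\{g_j(w)\}-\Delta g_j(w)]$ satisfies the condition of (F). At a zero of $\Psi$, (3.1) gives $\hat\eta(G)=\eta+n^{-1/2}\Delta$. ∎

## 5. AN INCREASING NUMBER OF RESPONSES

The precaution of section 4 becomes much less effective when $u$ is large. Under A2, an orthonormal basis is one in which the coordinates of the error are independent and standard normal. If it is fixed in advance, the problem therefore splits into $u$ identical univariate problems. The proofs of the next two theorems are in appendix C.

**THEOREM 5.1.** Suppose that A2, B, C1 and D hold. There are constants $0<a_1<a_2$ such that, w.h.p., simultaneously for all $\kappa\ge1$,

$$\mathcal B(a_1\kappa un^{-1/2})\subset\mathcal R_n(\kappa)\subset\mathcal B(a_2\kappa un^{-1/2}).$$

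For a single contrast, the shape of the range can be determined.

**THEOREM 5.2.** Suppose also that $c=1$, and let $\rho_n(\kappa)=\max\{\|\Theta-\eta\|:\Theta\in\mathcal R_n(\kappa)\}$. For each $\xi\in(0,1)$, w.h.p., simultaneously for all $\kappa\ge1$,

$$\mathcal B\{(1-\xi)\rho_n(\kappa)\}\subset\mathcal R_n(\kappa)\subset\mathcal B\{\rho_n(\kappa)\}.$$

The least squares estimate lies at a distance $O_p\{(u/n)^{1/2}\}$ from $\eta$. By Theorem 5.1 it is therefore, w.h.p., exactly a coordinatewise Huber estimate in some orthonormal basis.

For testing, put $\lambda_n=n\|K-\eta\|^2$. The normal theory chi-squared test has power tending to one as soon as $\lambda_n/u^{1/2}\to\infty$. Yet as long as $\lambda_n\le a_1^2u^2$, there is w.h.p. an orthonormal basis with $H_n(G)=0$. In general, the smallest condition number that gives $H_n(G)=0$ has exact order $\max(1,\lambda_n^{1/2}/u)$.

We have not evaluated the constant in $\rho_n(\kappa)$. Our theorems do not cover discontinuous scores, such as the one defining the median, or nonnormal errors in increasing dimension.

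## APPENDIX A

*Proof of lemma 3.1.* Let $T$ be a compact annulus, not containing the origin, whose interior contains all the points $g/s(g)$, $g\in\mathbb S$. Put $\omega(t)=\mathrm E\psi'(t^T\zeta_1)$, which is positive.

*Step 1: Expectations.* Uniformly in $t\in T$ and $y\in\mathbb R$, for small $\delta$,

$$\mathrm E[(1+|\zeta_1|)1\{|t^T\zeta_1-y|\le\delta\}]\le A\delta,\qquad P\{|t^T\zeta_1-y|\le\delta|\zeta_1|\}\le A\delta. \tag{A.1}$$

To see this, integrate first in the direction of $t$, holding the orthogonal component $z'$ fixed. In the first case the section has length $O(\delta)$. In the second it has length $O\{\delta(|y|+|z'|)\}$, and on it $|y|+|z'|=O(|z|)$. By A1, both integrals are at most $A\delta\int_{\mathbb R^{u-1}}(1+|z'|)^{-u}dz'$.

The increment of $\psi'$ over a closed interval is bounded by the mass that a fixed finite measure gives to that interval. Integrating (A.1) with respect to this measure, we find that $\omega$ is Lipschitz on $T$ and that, for small $a$,

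$$\mathrm E[(1+|\zeta_1|)\,|\psi'(t^T\zeta_1-a)-\psi'(t^T\zeta_1)|]\le A|a|. \tag{A.2}$$

Also, $\mathrm E\{\zeta_1\psi'(t^T\zeta_1)\}=0$ by symmetry.

*Step 2: Linearity.* Put $M_n(t,d)=n^{-1/2}\sum_kx_k\psi(t^T\zeta_k-n^{-1/2}x_k^Td)$. Its increments along segments are integrals of

$$\partial_dM_n=-n^{-1}\sum_kx_kx_k^T\psi'(\cdot),\qquad \partial_tM_n=n^{-1/2}\sum_kx_k\zeta_k^T\psi'(\cdot).$$

For independent observations and a Vapnik–Chervonenkis subgraph class, the expected supremum of the centred sum is at most a constant times the square root of the summed second moments of the envelope (Pollard, 1990). This applies to both derivatives, because $\psi'$ is a difference of bounded monotone functions. Together with (A.2) it gives, uniformly for $t\in T$ and bounded $d$,

$$\partial_dM_n=-\omega(t)V+o_p(1),\qquad\partial_tM_n=O_p(1). \tag{A.3}$$

Thus $M_n(\cdot,0)$ has a Lipschitz constant $O_p(1)$. Its summands are bounded and centred, so the central limit theorem and this bound show that it converges weakly to a Gaussian field.

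The function $-M_n(t,\cdot)$ is the gradient of a convex function. By (A.3), this function is w.h.p. strongly convex on any given ball, uniformly in $t$. Taking the ball large, we see that w.h.p. there is a unique zero $d_n(t)$ for every $t\in T$. By (A.3) again, $d_n$ has a Lipschitz constant $O_p(1)$, and uniformly in $t$,

$$d_n(t)=V^{-1}M_n(t,0)/\omega(t)+o_p(1).$$

Since $W_n(g)=s_n(g)\,Cd_n\{g/s_n(g)\}$, we obtain (i) and the weak convergence in (ii). The limit has covariance

$$\mathrm{Cov}\{W(g),W(h)\}=\mathrm E\{\varphi_g(\zeta_1)\varphi_h(\zeta_1)\}\,CV^{-1}C^T,\qquad \varphi_g(z)=\frac{s(g)\,\psi\{g^Tz/s(g)\}}{\omega\{g/s(g)\}}.$$

Hence $\mathrm E|W(g)-W(h)|^2\le A|g-h|^2$, and Kolmogorov's criterion gives the Hölder continuity.

*Step 3: Nondegeneracy.* We claim that a finite odd signed measure $\mu$ on $\mathbb S$ must be zero if

$$\int\psi\{g^Tz/s(g)\}\,\mu(dg)=0\quad\text{for all }z. \tag{A.4}$$

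This is a variant of the completeness of nonpolynomial ridge functions (Leshno et al., 1993).

Let a check denote the inverse Fourier transform. Since $\psi$ is odd and is not a polynomial, there is an odd $a\in C_c^\infty(\mathbb R\setminus\{0\})$ with $\int\psi\check a\ne0$. Let $h$ be smooth and odd on $\mathbb S$, and let $\tilde s$ be smooth, even and positive. Then $\phi(\lambda g)=a\{\lambda\tilde s(g)\}h(g)$ defines a function in $C_c^\infty(\mathbb R^u)$.

The image of $\check\phi(z)dz$ under $z\mapsto t^Tz$ has Fourier transform $\lambda\mapsto\phi(\lambda t)$. Integrating (A.4) against $\check\phi$ therefore gives

$$\int h(g)\int\psi\{y\,\tilde s(g)/s(g)\}\,\check a(y)\,dy\,\mu(dg)=0 .$$

Letting $\tilde s\to s$ uniformly yields $\int h\,d\mu=0$, which proves the claim.

Since $f>0$, the claim and the form of the covariance show that every nonzero continuous linear functional of $W$ has positive variance. This gives the second assertion of (iii). It also gives the first, since a centred Gaussian measure on a separable Banach space has full support under this condition (Bogachev, 1998).

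*Step 4: The error matrix.* By step 2, (A.2) and the uniform law of large numbers, the following hold uniformly over unit columns:

$$\hat w_j=\frac{\omega\{g_j/s(g_j)\}}{s(g_j)}+o_p(1),\qquad \hat\phi_{ij}=\mathrm E\left[\psi\Big\{\frac{g_i^T\zeta_1}{s(g_i)}\Big\}\psi\Big\{\frac{g_j^T\zeta_1}{s(g_j)}\Big\}\right]+o_p(1).$$

The limit of $[\hat\phi_{ij}]$ is continuous in the columns. By step 3, it is positive definite on the compact set where $|g_i\pm g_j|\ge\delta$ for all $i\ne j$, even if the columns are linearly dependent. This proves (iv). ∎

## APPENDIX B

*Proof of lemma 3.2.*

*Step 1: The subspaces.* We use a Wronskian construction, as in Guruswami and Kopparty (2016). Let $q(t)=(1,t,\dots,t^{u-1})^T$, and put

$$D_i=\mathrm{span}\{q(i),q'(i),\dots,q^{(c)}(i)\},\qquad i=1,\dots,N,$$

where $N=u^2(m+1)$ and $m=3u^2+1$.

Let $L$ be a subspace of codimension $l$, with $1\le l\le c+1$. Applied to $q(t)$, its $l$ defining functionals give linearly independent polynomials of degree less than $u$. Their Wronskian is a nonzero polynomial of degree at most $u^2$. If it does not vanish at $i$, the functionals are independent on $D_i$. Hence

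$$\dim(D_i\cap L)=c+1-l\quad\text{for all but at most }u^2\text{ indices }i. \tag{B.1}$$

Since $u\ge c+2$, every line is contained in a subspace of codimension $c+1$. By (B.1), a line therefore lies in at most $u^2$ of the $D_i$.

*Step 2: Reduction to a system of equations.* Suppose that $\tau(W)=0$. Then there are $g_i\in D_i\cap\mathbb S$ such that all the points $(g_i,W(g_i))$ lie in one subspace of $\mathbb R^{u+c}$ of dimension $u-1$.

This subspace is defined by $c+1$ independent equations in $(g,w)$. By elimination they can be written as

$$g\in L,\qquad\Lambda_1g+\Lambda_2w=0,$$

where $\Lambda_2$ is a $j\times c$ matrix of rank $j$, $0\le j\le c$, and $L$ has codimension $c+1-j$.

By (B.1), at least $u^2m$ of the $D_i$ meet $L$ in dimension $j$. In particular, $j\ge1$. By step 1, we can choose a set $I$ of $m$ such indices for which the $g_i$ are pairwise noncollinear.

*Step 3: The system has no solution.* Fix $j$ and $I$, for which there are finitely many choices. Consider all $(L,\Lambda_1,\Lambda_2,(g_i)_{i\in I})$ such that $\Lambda_2$ has rank $j$, $\dim(D_i\cap L)=j$ for $i\in I$, and the $g_i\in D_i\cap L\cap\mathbb S$ are pairwise noncollinear. They form a smooth manifold of dimension

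$$d\le3u^2+m(j-1)<mj .$$

On this manifold define the Gaussian field

$$\Omega=\big(\Lambda_1g_i+\Lambda_2W(g_i)\big)_{i\in I}\in\mathbb R^{mj}.$$

By Lemma 3.1, its covariance matrix is continuous and nonsingular, and its paths are locally Hölder of some order $\theta>d/(mj)$.

We now use the covering argument of Bulinskaya's lemma (see Azaïs and Wschebor, 2009). Cover a compact piece of a chart by $O(\delta^{-d})$ balls of radius $\delta$. If the Hölder constant is at most $A$ and $\Omega$ has a zero, then $|\Omega|\le A\delta^\theta$ at one of the centres. The densities of $\Omega$ at the centres are uniformly bounded, so this has probability $O(\delta^{\theta mj-d})$, which tends to zero with $\delta$.

A countable union over $A$ and over the compact pieces shows that, almost surely, $\Omega$ has no zero. By step 2, $P\{\tau(W)=0\}=0$. ∎

## APPENDIX C

Here we assume A2, B, C1 and D. After a reparametrization we may take $n^{-1}X^TX=I_r$. The $x_k$ remain bounded, and the singular values of $C$ remain bounded away from zero and infinity. The constants $A$, and those implied by $O(\cdot)$, depend only on $\psi$, $C$ and the design.

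Let $\nu,\nu'$ be independent standard normal variables. Put $\omega=\mathrm E\psi'(\nu)>0$, $\chi=\psi'-\omega$ and $v=\mathrm E\chi^2(\nu)$. We have $v>0$ because $\psi$ is not linear. For $t\in\mathbb R^u$, $e\in\mathbb S$ and $a\le r$, define

$$M(t)=(nu)^{-1/2}\sum_kx_k\psi(t^T\zeta_k),\qquad\Lambda=\omega(nu)^{-1/2}\sum_kx_k\zeta_k^T,$$

$$\gamma_a(e)=(nu)^{-1/2}\sum_kx_{ka}\,\chi(e^T\zeta_k)\,\zeta_k .$$

All summands are odd in $\zeta_k$, and hence centred. Also, $\|\Lambda\|\le A$ w.h.p.

We shall use Dudley's inequality in the following form (Vershynin, 2018, ch. 8).

**(C.1)** If the increments of a continuous process on $\mathbb R^u$ have sub-Gaussian norms at most $A|h-h'|$, then its oscillation on a given ball of radius $\delta$ exceeds $A'\delta(u^{1/2}+y)$ with probability at most $2e^{-y^2}$.

We first prove three lemmas.

**LEMMA C1.** W.h.p., (2.1) has a unique solution for all $g\ne0$, and $\phi_n(g)=(n/u)^{1/2}\{b_n(g)-\alpha g\}$ is continuous, with $|\phi_n(g)|\le A|g|$. For each $\delta>0$ there is an $A_\delta$ such that, w.h.p.,

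$$|\phi_n(g)-\phi_n(g')|\le\delta|g|+A_\delta|g-g'|\quad\text{whenever }|g|=|g'| .$$

*Proof:* The components of $u^{1/2}M$ satisfy the condition of (C.1), and $M(0)=0$. Thus $\sup_{|t|\le2}|M(t)|\le A$ w.h.p. Next apply (C.1) around each point of a $\delta$-net of this ball, with at most $(6/\delta)^u$ points and $y^2=u+u\log(6/\delta)$. For each fixed $\delta<1$ we obtain, w.h.p.,

$$|M(t)-M(t')|\le A\delta\{\log(6/\delta)\}^{1/2}\quad\text{if }|t-t'|\le\delta,\ |t|,|t'|\le2 .$$

The function $\psi'$ is a signed mixture of indicators of half-lines, and half-spaces in $\mathbb R^{u+r}$ have Vapnik–Chervonenkis dimension $u+r+1=o(n)$. Hence $n^{-1}\sum_kx_kx_k^T\psi'(t^T\zeta_k-x_k^Tb)$ differs from its mean by $o_p(1)$, uniformly in $(t,b)$. This mean tends to $\omega I_r$ as $|t|\to1$ and $b\to0$.

The convexity argument of appendix A now gives uniqueness, and hence continuity. It also gives $\phi_n(g)=M(g)/\omega+o_p(1)$ uniformly on $\mathbb S$. The assertions follow from the bounds on $M$ and homogeneity. ∎

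**LEMMA C2.** There is a function $\lambda(\delta)$, tending to zero with $\delta$, with the following property. For each small $\delta$, all large $n$, each $e\in\mathbb S$ and each $a\le r$, with probability at least $1-4e^{-u}$,

$$\sup_{|h|\le\delta}|M_a(e+h)-M_a(e)-(\Lambda h)_a-\gamma_a(e)^Th|\le\delta\lambda(\delta).$$

*Proof:* The expression inside the absolute value is $(nu)^{-1/2}\sum_kY_k(h)$, where

$$Y_k(h)=x_{ka}\{\psi(e^T\zeta_k+h^T\zeta_k)-\psi(e^T\zeta_k)-\psi'(e^T\zeta_k)h^T\zeta_k\}.$$

These variables are centred, and $|Y_k(h)-Y_k(h')|\le A|(h-h')^T\zeta_k|$.

The pair $(e^T\zeta_k,h^T\zeta_k)$ is distributed as $(\nu,h_1\nu+h_2\nu')$ with $h_1^2+h_2^2\le\delta^2$. By differentiability almost everywhere and dominated convergence, $\{\mathrm EY_k^2(h)\}^{1/2}\le\delta\mu$. Here $\mu=\mu(\delta)\in(0,1]$ does not depend on $u$, $e$ or $h$, and tends to zero with $\delta$. The Cauchy–Schwarz inequality then gives, for integers $q\ge2$,

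$$\mathrm E|Y_k(h)|^q\le\delta\mu\,(A\delta q^{1/2})^{q-1}\le q!\,\mu\,(A\delta)^q .$$

By Bernstein's inequality, $|\sum_kY_k(h)|\le A\delta\{(n\mu y)^{1/2}+y\}$ with probability at least $1-2e^{-y}$.

Put $\ell=1+\log(3/\mu)$. Use this bound, with $y=u\ell$, on a $\mu\delta$-net of the ball $|h|\le\delta$ having at most $(3/\mu)^u$ points. Around each of these points use (C.1), with $y^2=u\ell$. With the stated probability, the supremum is at most

$$A\delta\{(\mu\ell)^{1/2}+\ell(u/n)^{1/2}+\mu\ell^{1/2}\}.$$

Since $u/n\to0$, we may take $\lambda(\delta)$ to be a multiple of $(\mu\ell)^{1/2}$. ∎

Now fix an integer $m$. Choose $m$ nonrandom orthonormal bases such that the inner products between vectors of different bases tend to zero uniformly. Independent uniformly distributed bases have this property with positive probability, so such a choice exists.

**LEMMA C3.** W.h.p. the following hold, with terms $o(1)$ that are uniform over the $mu$ basis vectors $e,e'$ and over $a,b\le r$.

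i) $M(e)=o(1)$.

ii) $\gamma_a(e)^T\gamma_b(e')=v\,1\{a=b,\ e=e'\}+o(1)$.

iii) For each of the bases, say $e_1,\dots,e_u$, there is a linear map $S$ from $\mathbb R^{r\times u}$ to the skew-symmetric $u\times u$ matrices such that
$$\|S(w)\|\le A\|w\|_\infty,\qquad|\gamma_a(e_j)^TS(w)e_j-w_{aj}|\le o(1)\|w\|_\infty .$$

*Proof:* For fixed unit vectors $e,y$, the variables $u^{1/2}M_a(e)$ and $u^{1/2}y^T\gamma_a(e)$ have bounded sub-Gaussian norms. Thus

$$|M_a(e)|+|y^T\gamma_a(e)|\le A(\log u/u)^{1/2} \tag{C.2}$$

except with probability $O(u^{-3})$. A union bound gives (i).

For (ii), the components of $\gamma_a(e)$ and $\gamma_b(e')$ in the span of $e,e'$ are negligible by (C.2). Condition on the projections of the $\zeta_k$ onto this span. The remaining coordinates of the two vectors then form independent, identically distributed, centred normal pairs. Their variances are $O(1/u)$ and their covariance is $Q_n/u$, where

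$$Q_n=n^{-1}\sum_kx_{ka}x_{kb}\,\chi(e^T\zeta_k)\chi(e'^T\zeta_k).$$

By the inequalities of Bernstein and Hoeffding, the inner product is $\mathrm EQ_n+O\{(\log u/u)^{1/2}\}$ except with probability $O(u^{-3})$. If $a\ne b$, then $\mathrm EQ_n=0$. If $a=b$ and $e=e'$, then $\mathrm EQ_n=v$. In the remaining case $\mathrm EQ_n=o(1)$, because $e^Te'\to0$ and $\chi(\nu)$ is bounded and centred. This proves (ii).

For (iii), use the given basis as coordinates, and put $\Gamma_a=[\gamma_a(e_1),\dots,\gamma_a(e_u)]$. For unit vectors $y,y'$,

$$y^T\Gamma_ay'=(nu)^{-1/2}\sum_kx_{ka}\,(y^T\zeta_k)\sum_jy'_j\chi(\zeta_{kj}).$$

The summands are independent centred products of two sub-Gaussian variables. Bernstein's inequality on a product of two $1/4$-nets, of total size at most $9^{2u}$, gives $\|\Gamma_a\|\le A$ w.h.p.

For $y\in\mathbb R^{r\times u}$, put

$$N(y)=\sum_b\Gamma_b\,\mathrm{diag}(y_{b1},\dots,y_{bu}),\qquad S_0(y)=N(y)-N(y)^T .$$

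Then $\|S_0(y)\|\le A\|y\|_\infty$. By (ii) and (C.2),

$$\gamma_a(e_j)^TS_0(y)e_j=vy_{aj}-(Jy)_{aj}+o(1)\|y\|_\infty, \tag{C.3}$$

where $J$ is the symmetric $ru\times ru$ matrix with entries

$$J_{(a,j),(b,i)}=(\Gamma_a)_{ij}(\Gamma_b)_{ji}\,1\{i\ne j\}.$$

The Cauchy–Schwarz inequality gives $\|Jy\|_\infty\le A\|y\|_\infty$. By (C.2) and $\|\Gamma_a\|\le A$, every row of $J$ has Euclidean norm at most $A(\log u/u)^{1/2}$.

We next show that $\mathrm E\,\mathrm{tr}J^4=O(1/u)$. Each term of the trace is a product of eight off-diagonal entries of the $\Gamma_a$, and has expectation $O(u^{-4})$. Only $O(u^3)$ terms have a repeated coordinate index.

In each of the other terms, the eight entries belong to distinct ordered pairs $(i,j)$. The variables $\zeta_{ki}\chi(\zeta_{kj})$, $i\ne j$, are centred and are uncorrelated for distinct pairs, since $\chi$ is even and $\mathrm E\chi(\nu)=0$. When the product is expanded as a sum over observations, a nonzero expectation therefore requires every observation that occurs to occur at least three times. There are $O(n^2)$ such choices, so the term has expectation $O(n^{-2}u^{-4})$. Summing gives the claim.

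It follows that $\|J\|\le u^{-1/5}$ w.h.p., and so

$$\|J^2y\|_\infty\le A(\log u/u)^{1/2}\,u^{-1/5}\,(ru)^{1/2}\|y\|_\infty=o(1)\|y\|_\infty .$$

By (C.3), $S(w)=S_0\{v^{-2}(vI+J)w\}$ has the required properties. ∎

*Proof of theorem 5.1.* By Lemma C1,

$$\|\hat\eta(G)-\eta\|\le A(u/n)^{1/2}\|G\|_F\|G^{-1}\|\le A\,\kappa(G)\,un^{-1/2},$$

which is the outer inclusion.

For the inner inclusion, fix a small $\delta>0$, to be specified below, and an integer $m>2r(r+1)(1+v)\delta^{-4}$. Work on the event, of probability tending to one, where the conclusions of the three lemmas hold, $\|\Lambda\|\le A$, and $\sup_{\mathbb S}|s_n-1|=o(1)$. Lemma C2 is used at all $mu$ basis vectors, with radius a fixed multiple of $\delta$. This event does not depend on $\kappa$ or on the value to be attained.

Let $\Delta$ be any $r\times u$ matrix with $\|\Delta\|\le\delta^2\kappa un^{-1/2}$. We shall find $G$ with $\kappa(G)\le\kappa$ and $b_n(g_j)=(\alpha+\Delta)g_j$ for all $j$. Taking $\Delta=C^T(CC^T)^{-1}(\Theta-\eta)$ will then complete the proof.

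*Step 1: Choice of a starting basis.* Let $\mathcal V$ be the span of the rows of $\Delta$ and $\Lambda$, so that $\dim\mathcal V\le2r$. Let $\Pi$ be the orthogonal projector onto $\mathcal V$, and put $P=I-\Pi$. We claim that one of the $m$ bases satisfies

$$|\Pi e_j|\le\delta^2,\qquad|\Pi\gamma_a(e_j)|\le\delta^2\qquad\text{for all }a,j. \tag{C.4}$$

Otherwise each basis supplies a vector violating (C.4). Of these, some $m'\ge m/(r+1)$ vectors $y_1,\dots,y_{m'}$ are of the same type: either all are basis vectors, or all have the form $\gamma_a(e)$ with one value of $a$. Their Gram matrix is $I+o(1)$ or $vI+o(1)$, so its norm is at most $1+v$. Therefore

$$m'\delta^4<\sum_i|\Pi y_i|^2\le2r(1+v),$$

contrary to the choice of $m$. Fix a basis satisfying (C.4).

*Step 2: Spreading $\mathcal V$ evenly over the coordinates.* Divide the basis into $4r$ groups of nearly equal size. The group sums span a space of dimension $4r$, and the projection of each $e_j$ onto it has length $O(u^{-1/2})$. This space contains a subspace $\mathcal F$ that is orthogonal to $\mathcal V$ and has the same dimension as $\mathcal V$.

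Let $Q$ be an orthogonal map that exchanges $\mathcal V$ and $\mathcal F$ and fixes the orthogonal complement of their sum. For large $n$,

$$|Qe_j-e_j|\le3\delta^2,\qquad|\Pi Qe_j|\le Au^{-1/2}. \tag{C.5}$$

*Step 3: A family of bases.* For $w\in\mathbb R^{r\times u}$ with $\|w\|_\infty\le\delta$, put

$$g_j=(P+\kappa^{-1}\Pi)\exp\{PS(w)P\}\,Qe_j,\qquad t_j=g_j/s_n(g_j).$$

The matrix $G=[g_1,\dots,g_u]$ has $\kappa(G)\le\kappa$. The exponential is orthogonal and fixes $\mathcal V$ pointwise. Hence $\Pi g_j=\kappa^{-1}\Pi Qe_j$ and $|g_j|=1+o(1)$. By (C.4) and (C.5), for large $n$,

$$|\Pi t_j|\le A\kappa^{-1}u^{-1/2},\qquad h_j:=t_j-e_j=PS(w)e_j+O(\delta^2). \tag{C.6}$$

In particular, $|h_j|\le A\delta$.

Since $\Lambda P=0$, we have $\Lambda h_j=O(\delta^2)$. By (C.4), (C.6) and Lemma C3(iii), $\gamma_a(e_j)^Th_j=w_{aj}+O(\delta^2)$. Lemmas C2 and C3(i) now give

$$M_a(t_j)=w_{aj}+O\{\delta^2+\delta\lambda(A\delta)\}. \tag{C.7}$$

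*Step 4: Solving the equations.* Let $\Psi(w)$ be the matrix with columns

$$(nu)^{-1/2}\sum_kx_k\,\psi(t_j^T\zeta_k-x_k^T\Delta t_j).$$

It is continuous in $w$. It vanishes exactly when $(\alpha+\Delta)g_j$ solves (2.1) at $g=g_j$ for every $j$.

Since $\Delta=\Delta\Pi$, (C.6) gives $|\Delta t_j|\le A\delta^2(u/n)^{1/2}$. As $\psi$ is Lipschitz, the $j$-th column of $\Psi(w)$ is within $A\delta^2$ of $M(t_j)$. By (C.7),

$$\|\Psi(w)-w\|_\infty\le A\{\delta^2+\delta\lambda(A\delta)\}.$$

The constants do not depend on $\delta$ or $m$, so we may fix $\delta$ at the outset so that the right side is at most $\delta$. By (F), $\Psi$ has a zero. ∎

*Proof of theorem 5.2.* Only the first inclusion needs proof. For given $\kappa$, put

$$\theta(G)=\{\hat\eta(G)-\eta\}^T/(\kappa un^{-1/2})\in\mathbb R^u,\qquad R=\max_{\kappa(G)\le\kappa}|\theta(G)| .$$

The maximum exists because $\theta$ is continuous and we may require $\|G\|=1$. By Theorem 5.1, $R\ge a_1$, and every vector of length at most $a_1$ is attained. It remains to attain any $\theta_0$ with $a_1\le|\theta_0|\le(1-\xi)R$. Put $o=\theta_0/|\theta_0|$, and fix a small $\delta>0$ depending only on $\xi$ and $a_1$.

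*Step 1: Approximate equivariance.* Let $Q$ be a product of two reflections, so that $\|Q-I\|_F\le4$. We have

$$\hat\eta(QG)-\eta=(u/n)^{1/2}\,C[\phi_n(Qg_1),\dots,\phi_n(Qg_u)]\,G^{-1}Q^T .$$

For $\kappa(G)\le\kappa$ and any fixed $\delta'>0$, Lemma C1 therefore gives

$$|\theta(QG)-Q\theta(G)|\le\frac{A\|G^{-1}\|}{\kappa u^{1/2}}\{\delta'\|G\|_F+A_{\delta'}\|(Q-I)G\|_F\}\le A(\delta'+4A_{\delta'}u^{-1/2}).$$

Taking $\delta'$ small, we obtain w.h.p., for all such $\kappa$, $G$ and $Q$,

$$|\theta(QG)-Q\theta(G)|\le\delta. \tag{C.8}$$

*Step 2: A path of bases.* Changing the sign of a column alters neither $\theta(G)$ nor $\kappa(G)$. By the singular value decomposition, the matrices with positive determinant and $\kappa(G)\le\kappa$ form a path connected set. Join a matrix with $\theta(G)=0$ to a maximizer, and retain a final part $G_t$, $0\le t\le1$, of the path. We can choose this part so that $R_t=|\theta(G_t)|$ satisfies

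$$R_0=a_1/2,\qquad R_t\ge a_1/2,\qquad R_1=R .$$

Since $u\ge3$ for large $n$, there is a continuous path of unit vectors $q_t\ne-o$ with $|\theta(G_t)-R_tq_t|\le\delta$.

*Step 3: A fixed point.* For $z\perp o$ with $|z|\le b:=4\delta/a_1$, put $y=z+(1-|z|^2)^{1/2}o$. Let $Q(t,z)$ be the reflection in $(q_t+o)^\perp$ followed by the reflection in $(y+o)^\perp$. It depends continuously on $(t,z)$, and it sends $q_t$ first to $-o$ and then to $y$. By (C.8), the continuous field

$$\Phi(t,z)=\theta\{Q(t,z)G_t\}-\theta_0$$

is within $2\delta$ of $R_ty-\theta_0$. Consequently, if $\delta$ is small enough:

- on $|z|=b$, we have $z^T\Phi\ge a_1b^2/2-2\delta b=0$;
- on $t=0$, we have $o^T\Phi\le-a_1/2+2\delta\le0$;
- on $t=1$, we have $o^T\Phi\ge R\{(1-b^2)^{1/2}-1+\xi\}-2\delta\ge0$.

Identify $(t,z)$ with the point $x=to+z$ of a convex cylinder. The nearest point projection of $x-\Phi(x)$ onto the cylinder has a fixed point, by Brouwer's theorem. At that point $-\Phi$ belongs to the outward normal cone, and the three inequalities force $\Phi=0$. Thus $\theta_0$ is attained at $Q(t,z)G_t$, whose condition number is at most $\kappa$. ∎
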